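# Nondecreasing Dual Solutions for Increasing the Weight of All Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nondecreasing convex piecewise linear edge costs, the least cost of raising the weight of a minimum spanning tree to a target is certified by a fractional packing of spanning trees. We ask what fraction of the cost can be certified for all targets if, as the target grows, trees may be added to the packing but never removed. For a connected graph with $n\ge2$ nodes, a greedy polynomial algorithm certifies the fraction $1/H_{n-1}$, where $H_{n-1}$ is the harmonic number. This is best possible for every $n$. A class of connected graphs admits a constant fraction, for all weights and costs, if and only if it excludes some fan as a minor.

**Keywords:** Minimum weight spanning trees, packing spanning trees, parametric linear programming, excluded minors.

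## 1. Introduction

Let $G=(V,E)$ be a connected graph in which each edge $e$ has a weight $w^0_e\ge0$. Raising this weight to $w_e$ costs $c_e(w_e)$, where $c_e$ is finite, nondecreasing, convex and piecewise linear on $[w^0_e,\infty)$, and $c_e(w_e^0)=0$. Let $C(\lambda)$ be the least cost of making every spanning tree weigh at least $\lambda$. The dual of this problem gives a multiplier $y_T\ge0$ to each spanning tree $T$. Our question is how close one can stay to $C(\lambda)$, for all $\lambda$ at once, with multipliers $y_T(\lambda)$ that never decrease. For linear costs this amounts to asking for one packing of spanning trees that serves all targets.

Frederickson and Solis-Oba [11] solved the primal problem for linear costs with an algorithm that never lowers a weight. Baïou and Barahona [3] treated convex costs and also built optimal dual solutions. They showed that the *load* of each edge, the sum of the multipliers of the trees through it, need never decrease either. The trees themselves, however, are recomputed as $\lambda$ grows.

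Let $\rho(G)$ be the factor that is lost when no tree may be discarded, for the worst weights and costs on $G$. Let $H_r=1+\frac12+\dots+\frac1r$. The *fan* $F_t$ consists of a path on $t$ nodes and one more node joined to all of them. We prove the following, for $n,t\ge2$.

- If $G$ has $n$ nodes then $\rho(G)\le H_{n-1}$, and a greedy rule that does not look at future targets achieves this bound. Moreover $\rho(K_n)=H_{n-1}$, even for linear costs (Theorems 1 and 2).
- If $G$ has an $F_t$ minor then $\rho(G)\ge1+\frac12\lfloor\log_2t\rfloor$. If it has none then $\rho(G)=O(t\log t)$, and no bound below $\lfloor t/2\rfloor$ holds for all such graphs (Theorem 3).
- If $G$ has $K$ edge-disjoint spanning trees, there is a sequence of $K$ spanning trees that uses each edge at most $\lceil H_{n-1}\rceil+1$ times and whose first $k$ members weigh no more than the lightest $k$ edge-disjoint spanning trees, for every $k\le K$. For multigraphs this is within one of best possible (Theorem 4).

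We know of no earlier work on this question. Solutions that can only grow have been studied for flows by Hartline and Sharp [15], and for disjoint spanning trees with edges arriving online by Chandrasekaran, Chekuri and Zhu [5]. Our greedy rule uses the lexicographically optimal base of Fujishige [12]. It is a relative of Thorup's greedy tree packing [17] (see also [14]) and of greedy online load balancing [2].

For Theorem 3 we use the decompositions that define the branch-depth of DeVos, Kwon and Oum [8]. Excluding a fan is known to bound branch-depth [16, 13], but the explicit bound in [13] is exponential in $t$. We construct a decomposition of depth $O(t)$ and width $O(t^3)$. For related bounds on layered treedepth see [6].

Section 2 sets up the linear program, and Section 3 collects some facts on greedy trees and packings. The algorithm is in Section 4 and the lower bounds are in Section 5. Section 6 treats graphs without a large fan, and Section 7 gives the integer version.

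We close with some notation. Graphs have no loops but may have parallel edges; $n\ge2$ and $m$ are the numbers of nodes and edges. We write $x(A)=\sum_{e\in A}x_e$ and $x^+=\max\{x,0\}$. The graph $G/A$ is obtained by contracting the edges in $A$ and removing loops. The *rank* of a connected graph is its number of nodes minus one. For a vector $y\ge0$ indexed by spanning trees, its *value* is $\sum_Ty_T$ and its load on $e$ is $\ell_e(y)=\sum_{T\ni e}y_T$. It is a *packing with capacities* $d$ if $\ell(y)\le d$. MWST stands for minimum weight spanning tree.

## 2. The linear program and its dual

### 2.1. Nondecreasing dual solutions

For $\lambda\ge 0$ we have

$$C(\lambda)=\min\Big\{\sum_ec_e(w_e):\ w\ge w^0,\ \ w(T)\ge\lambda\text{ for all spanning trees }T\Big\}.\tag{1}$$

If the edge variables of the dual in [3] are set to their best values, its objective becomes

$$D(y,\lambda)=\sum_T\big(\lambda-w^0(T)\big)y_T-\sum_ec^*_e(\ell_e(y)),\qquad c_e^*(\ell)=\sup_{w\ge w_e^0}\{\ell(w-w^0_e)-c_e(w)\}.\tag{2}$$

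Duality gives $C(\lambda)=\max_{y\ge0}D(y,\lambda)$. For linear costs $c_e(w)=d_e(w-w^0_e)$, the second sum in (2) is zero if $y$ is a packing with capacities $d$, and is infinite otherwise.

A *nondecreasing dual solution with ratio* $\rho$ is a family $y(\lambda)\ge0$ such that every $y_T(\lambda)$ is nondecreasing in $\lambda$ and

$$D(y(\lambda),\lambda)\ge C(\lambda)/\rho\qquad\text{for all }\lambda\ge0.$$

We define $\rho(G)$ as the infimum of the ratios that can be achieved for all weights and costs on $G$.

Ratio one already fails on a triangle with weights $0,0,1$ and slopes $1,1,2$. There $C(\lambda)=\max\{\lambda,2\lambda-2\}$. For $0<\lambda<2$ the only optimal dual solution uses the tree of weight zero, and for $\lambda>2$ the only one uses just the other two trees.

### 2.2. Reduction to linear costs

Write $c_e(w)=\sum_id_{ei}(w-b_{ei})^+$, with $d_{ei}>0$ and $b_{ei}\ge w^0_e$. Let $\tilde G$ have one copy of $e$ for each term, with original weight $b_{ei}$ and linear cost of slope $d_{ei}$. If $\tilde G$ is disconnected, then a whole cut of $G$ can be raised for free and $C\equiv0$. So we assume that $\tilde G$ is connected.

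**Lemma 1.** *A nondecreasing dual solution with ratio $\rho$ for $\tilde G$ gives one for $G$.*

*Proof.* Given feasible weights in $\tilde G$, give each edge of $G$ the least weight of its copies, or a very large weight if it has none. This is feasible for (1) and costs no more. Hence $C\le\tilde C$.

Let $\tilde y$ be a packing in $\tilde G$ with loads $\ell_{ei}\le d_{ei}$. Obtain $y$ by replacing each copy by its original edge. For all $w$,

$$\ell_{ei}(w-w^0_e)-d_{ei}(w-b_{ei})^+\le\ell_{ei}(b_{ei}-w^0_e).$$

Summing gives $c^*_e(\ell_e(y))\le\sum_i\ell_{ei}(b_{ei}-w_e^0)$, so $D(y,\lambda)\ge\tilde D(\tilde y,\lambda)$. The map $\tilde y\mapsto y$ preserves monotonicity. ∎

The graph $\tilde G$ has $n$ nodes, and it has an $F_t$ minor only if $G$ has one. Thus in proving upper bounds **we assume linear costs with slopes $d>0$.**

### 2.3. The breakpoints

The function $C$ is convex and piecewise linear, and it vanishes up to the weight of a MWST for $w^0$. So

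$$C(\lambda)=\sum_{j=1}^s\Delta_j(\lambda-\lambda_j)^+,\qquad\lambda_1<\dots<\lambda_s,\quad\Delta_j>0.\tag{3}$$

Put $k_0=0$ and $k_j=\Delta_1+\dots+\Delta_j$. Let $w^j$ be optimal in (1) for $\lambda_j$, and let $\mathcal T_j$ be the family of MWSTs for $w^j$.

**Lemma 2.** *Every $T\in\mathcal T_j$ has $w^0(T)\le\lambda_j$. There is a packing of value $k_j$, with capacities $d$, that uses only trees of $\mathcal T_j$.*

*Proof.* Let $y$ be dual optimal at an interior point of the linear piece of $C$ that starts at $\lambda_j$. The affine function $D(y,\cdot)$ is at most $C$ and touches it at that point, so the two agree on the whole piece. Hence $y$ has value $k_j$ and is optimal at $\lambda_j$.

By complementary slackness, the trees of $y$ have $w^j(T)=\lambda_j$. So they belong to $\mathcal T_j$, and every $T\in\mathcal T_j$ has $w^0(T)\le w^j(T)=\lambda_j$. ∎

**Lemma 3.** *Suppose that $y^j\ge0$ has value $\Delta_j$ and uses only trees of $\mathcal T_j$, for $j=1,\dots,s$, and that $\sum_j\ell(y^j)\le\rho d$. Then*

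$$y(\lambda)=\frac1\rho\sum_{j:\lambda_j\le\lambda}y^j\tag{4}$$

*is a nondecreasing dual solution with ratio $\rho$.*

*Proof.* Each $y(\lambda)$ is a packing. By Lemma 2, $D(y(\lambda),\lambda)\ge\frac1\rho\sum_j\Delta_j(\lambda-\lambda_j)^+=C(\lambda)/\rho$. ∎

## 3. Related combinatorial problems

### 3.1. Greedy trees

Each $\mathcal T_j$ is the family of bases of a matroid, the direct sum of the graphic matroids met in Kruskal's algorithm. For $Q\subseteq E$ let

$$\mu_j(Q)=\min\{|T\cap Q|:T\in\mathcal T_j\}.$$

This is an integer, and the packing in Lemma 2 shows that

$$\mu_j(Q)\le\min\{n-1,\ d(Q)/k_j\}.\tag{5}$$

We use the following property of the greedy algorithm [9].

(G) If $T$ minimizes $p(T)$ over $\mathcal T_j$, then $|T\cap Q|=\mu_j(Q)$ for every level set $Q=\{e:p_e\ge\theta\}$.

### 3.2. Packing trees from several families

**Lemma 4.** *The vectors required in Lemma 3 exist if $\sum_j\Delta_j\mu_j(Q)\le\rho\,d(Q)$ for all $Q\subseteq E$.*

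*Proof.* Otherwise Farkas' lemma gives $p\ge0$ with $\sum_j\Delta_j\min_{T\in\mathcal T_j}p(T)>\rho\sum_ep_ed_e$. Let $Q_\theta=\{e:p_e\ge\theta\}$. By (G), the left side equals $\int_0^\infty\sum_j\Delta_j\mu_j(Q_\theta)\,d\theta$. The right side equals $\int_0^\infty\rho\,d(Q_\theta)\,d\theta$. This contradicts the hypothesis. ∎

The integer counterpart is the matroid union theorem [10], applied after replacing each element by $c$ parallel copies.

(U) Given matroids on $E$ and an integer $c\ge1$, suppose that for every $Q\subseteq E$ the numbers $\min\{|B\cap Q|:B\text{ a base}\}$, one for each matroid, sum to at most $c|Q|$. Then one can choose a base of each matroid so that no element is used more than $c$ times.

## 4. Producing a nondecreasing dual solution

### 4.1. The algorithm

At each breakpoint we add current MWSTs, keeping the relative loads $\ell_e/d_e$ as even as possible. Let $\mathcal B_j$ be the convex hull of the incidence vectors of $\mathcal T_j$.

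- **Step 0.** Set $\ell^0=0$ and $j=1$.
- **Step 1.** Run the primal algorithm of [11] or [3] up to the breakpoint $\lambda_j$, to obtain $w^j$ and $\Delta_j$.
- **Step 2.** Find $z^j\in\Delta_j\mathcal B_j$ minimizing $\sum_e(\ell^{j-1}_e+z^j_e)^2/d_e$. Set $\ell^j=\ell^{j-1}+z^j$.
- **Step 3.** Write $z^j=\ell(y^j)$, where $y^j$ has value $\Delta_j$ and uses trees of $\mathcal T_j$. Add $y^j/H_{n-1}$ to the dual solution.
- **Step 4.** If $\lambda_j$ is the last breakpoint, stop. Otherwise increase $j$ and go to Step 1.

### 4.2. Bounding the loads

We bound the loads of all edge sets together. Define the concave function

$$\Phi_k(x)=\sum_{q=1}^{n-1}\min\{k,\ x/q\},\qquad x\ge0.$$

**Lemma 5.** *For all $j$ and all $Q\subseteq E$ we have $\ell^j(Q)\le\Phi_{k_j}(d(Q))$.*

*Proof.* We use induction on $j$; the case $j=0$ is trivial. Put $p_e=\ell^j_e/d_e$, and let $\emptyset=Q_0\subset Q_1\subset\dots\subset Q_l=E$ be the level sets of $p$.

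The gradient of the objective of Step 2 at $z^j$ is $2p$. So $z^j$ minimizes $pz$ over $\Delta_j\mathcal B_j$, and (G) gives $z^j(Q_i)=\Delta_j\mu_j(Q_i)$.

By (5), $d(Q_i)/q\ge k_j$ for $q=1,\dots,\mu_j(Q_i)$. Each of these terms of $\Phi_k(d(Q_i))$ grows by $\Delta_j$ when $k$ goes from $k_{j-1}$ to $k_j$, and no term decreases. Therefore

$$\ell^j(Q_i)\le\Phi_{k_{j-1}}(d(Q_i))+\Delta_j\mu_j(Q_i)\le\Phi_{k_j}(d(Q_i)).$$

For an arbitrary $Q$, write $d(Q)=(1-\tau)d(Q_{i-1})+\tau d(Q_i)$ for some $i$ and $\tau\in[0,1]$. The greedy solution of the fractional knapsack problem gives

$$\ell^j(Q)\le(1-\tau)\ell^j(Q_{i-1})+\tau\ell^j(Q_i).$$

The concavity of $\Phi_{k_j}$ completes the proof. ∎

Taking $Q=\{e\}$ gives $\ell^s_e\le H_{n-1}d_e$. So Lemma 3 applies with $\rho=H_{n-1}$.

### 4.3. Complexity analysis

There are $O(mn)$ breakpoints, and Step 1 takes polynomial time [11, 3]. Step 2 asks for a lexicographically optimal base of the translated base polytope $\ell^{j-1}+\Delta_j\mathcal B_j$. This takes polynomially many submodular minimizations [12].

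Step 3 is a maximum packing of spanning trees with capacities $z^j$ [4]. Such a packing saturates $z^j$. It uses only trees of $\mathcal T_j$ because $\mathcal B_j$ is a face of the spanning tree polytope.

The numbers keep polynomial size. Indeed, scale $d$ to be integral. On $S=Q_i\setminus Q_{i-1}$, the common value of $p_e$ is $(\ell^{j-1}(S)+\nu\Delta_j)/d(S)$ for an integer $\nu$. So one iteration multiplies a common denominator of the loads only by the denominator of $\Delta_j$ and by at most $m$ numbers $d(S)$.

Together with Lemma 1, this proves our first result.

**Theorem 1.** *For every connected graph with $n\ge2$ nodes, and all weights and costs as in Section 1, there is a nondecreasing dual solution with ratio $H_{n-1}$. For rational data it can be found in polynomial time.*

## 5. Lower bounds

### 5.1. A general construction

We make the trees needed for different targets compete for one set of edges.

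**Lemma 6.** *Let $Q\subseteq E$ have positive capacities $d$, and let $A_1\subseteq\dots\subseteq A_s\subseteq E\setminus Q$ be forests. Put $r_i=n-1-|A_i|$ and $r_{s+1}=0$. Suppose that $(V,Q\cup A_i)/A_i$ has a packing of value $k_i$, where $0<k_1\le\dots\le k_s$. Then, already for linear costs,*

$$\rho(G)\ge\frac1{d(Q)}\sum_{i=1}^sk_i(r_i-r_{i+1}).\tag{6}$$

*Proof.* Let $M$ be large. Give weight $0$ to the edges of $Q\cup A_1$, weight $M^{i-1}$ to those of $A_i\setminus A_{i-1}$ for $i\ge2$, and weight $M^s$ to the rest. The slopes are $d$ on $Q$ and $k_s$ elsewhere.

Adding $A_i$ to each tree of the $i$th packing gives a packing in $G$ whose trees weigh at most $(n-1)M^{i-1}$. Hence $C(M^i)\ge(1-\varepsilon)k_iM^i$, where $\varepsilon=(n-1)/M$.

Take a nondecreasing dual solution with ratio $\rho$. Let $Y_i$ be the sum of $y_T(M^s)$ over the trees $T\subseteq Q\cup A_i$, and let $Y_0=0$. Every other tree weighs at least $M^i$, so monotonicity gives $D(y(M^i),M^i)\le M^iY_i$. Thus $Y_i\ge(1-\varepsilon)k_i/\rho$.

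A spanning tree in $Q\cup A_i$ has at least $r_i$ edges in $Q$. Since $y(M^s)$ is a packing,

$$d(Q)\ge\sum_i(Y_i-Y_{i-1})r_i=\sum_iY_i(r_i-r_{i+1})\ge\frac{1-\varepsilon}\rho\sum_ik_i(r_i-r_{i+1}).$$

Now let $M\to\infty$. ∎

### 5.2. Complete graphs

To reach $H_{n-1}$ we contract one edge at a time, and after each contraction a packing must use all the capacity of $Q$.

**Lemma 7.** *Consider a complete bipartite graph with $p$ rows and $q$ columns as its two sides, and let $r=p+q-1$. Let the rows have masses $\alpha_i$ with $\sum_i\alpha_i=1$ and $1/r\le\alpha_i\le q/r$. If each edge at row $i$ has capacity $\alpha_i/q$, then there is a packing of value $1/r$.*

*Proof.* We show that $r$ times the capacity vector lies in the spanning tree polytope. Its entries sum to $r$. By [9], it remains to check

$$r\,\alpha(I)\,j/q\le|I|+j-1$$

for each nonempty set $I$ of rows and $1\le j\le q$. For $j=1$ this follows from $\alpha_i\le q/r$. For $j=q$, the bound $\alpha_i\ge1/r$ gives $r\alpha(I)\le r-(p-|I|)=|I|+q-1$. Both sides are affine in $j$, so the other cases follow. ∎

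**Theorem 2.** *For every $n\ge2$ we have $\rho(K_n)=H_{n-1}$. The lower bound holds for linear costs.*

*Proof.* Start with one row and one column, each of mass one. To *split* a node is to replace it by two nodes of half its mass. For $g=1,2,4,\dots$ do the following: starting from $g$ rows and $g$ columns of mass $1/g$, split these rows one at a time, and then these columns one at a time.

Let $\Gamma_r$ be the complete bipartite graph present when there are $r+1$ nodes. The capacity of an edge is the product of the masses of its ends.

We claim that $\Gamma_r$ has a packing of value $1/r$. This is clear for $r=1$. After a split, the side being split has $p$ nodes, where $g<p\le2g$, each of mass $1/g$ or $1/(2g)$. The other side has $q\in\{g,2g\}$ nodes of equal mass. We check the hypothesis of Lemma 7.

- Since $r=p+q-1\ge2g$, all masses are at least $1/r$.
- If $p=2g$, the masses on the first side are $1/p\le q/r$.
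- If $p<2g$, then $g,q\ge2$ and $r\le2g+q-2\le gq$. So $1/g\le q/r$.

This proves the claim.

Let $Q$ be the edge set of $\Gamma_{n-1}$, viewed inside $K_n$; then $d(Q)=1$. Identifying the two nodes created by the last split, and merging parallel edges, turns $\Gamma_r$ into $\Gamma_{r-1}$. These nodes lie on the same side, so the identification can be made by contracting an edge outside $Q$. In this way we obtain forests $\emptyset=A_1\subset\dots\subset A_{n-1}$ with $r_i=n-i$ and $k_i=1/(n-i)$. The right side of (6) is $H_{n-1}$, and Theorem 1 gives equality. ∎

### 5.3. Fans

**Lemma 8.** *Let $t\ge2$. If $G$ has an $F_t$ minor, then $\rho(G)\ge1+\frac12\lfloor\log_2t\rfloor$. The supremum of $\rho(G)$ over connected graphs with no $F_t$ minor is at least $\lfloor t/2\rfloor$.*

*Proof.* Let $h=\lfloor\log_2t\rfloor$. Since $G$ is connected, it has an $F_{2^h}$ minor whose branch sets cover $V$. Let $A_1$ consist of a spanning tree of each branch set, and let $Q$ have one edge of capacity one for each spoke.

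For $i\le h+1$, cut the path of the fan into intervals of $2^{i-1}$ nodes. Obtain $A_i$ by adding to $A_1$ the path edges inside these intervals. After contraction, $Q$ is a star with $r_i=2^{h-i+1}$ classes of $k_i=2^{i-1}$ parallel edges. So (6) gives $1+h/2$.

For the second statement we may assume $h=\lfloor t/2\rfloor-1\ge1$. Take a complete $b$-ary tree of height $h$. Join a new node to all its leaves by a set $Q$ of edges of capacity one. Every cycle has at most $2h+2\le t$ edges, while $F_t$ has a cycle with $t+1$ edges. So there is no $F_t$ minor.

Let $A_1$ contain one edge from each inner node of the tree to one of its children. Obtain $A_i$ by adding all edges in the lowest $i-1$ levels. Again $Q$ contracts to a star, now with $r_i=b^{h-i+1}$ and $k_i=b^{i-1}$. So (6) gives $1+h(1-1/b)$, and we let $b\to\infty$. ∎

## 6. Graphs without a large fan

### 6.1. Hierarchies of small width

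The *width* of an edge set $Y$ is

$$\omega(Y)=\max_T|T\cap Y|-\min_T|T\cap Y|=\operatorname{rk}(Y)+\operatorname{rk}(E\setminus Y)-\operatorname{rk}(E),$$

where $T$ ranges over all spanning trees and $\operatorname{rk}$ is the rank function of the graphic matroid. The width is at most the number of nodes incident with both $Y$ and $E\setminus Y$.

A *hierarchy* on an edge set is a rooted tree of subsets. Its root is the whole set, the children of a set partition it, and the leaves are singletons. It has width at most $\kappa$ if every union of children of one set has width at most $\kappa$. This is a rooted form of the decompositions in [8].

**Lemma 9.** *If $E$ has a hierarchy of depth at most $h$ and width at most $\kappa$, where $\kappa\ge1$, then for all $Q\subseteq E$,*

$$\sum_j\Delta_j\mu_j(Q)\le\big(1+2h(1+\ln2\kappa)\big)\,d(Q).$$

*Proof.* Let $a_e=d_e$ on $Q$ and $a_e=0$ elsewhere. For $X\subseteq E$ and $k>0$, let $f(X,k)$ be the largest rank of a graph $G/A$, with $A\supseteq E\setminus X$, that has a packing of value $k$ with capacities $a$. A single node always qualifies. The function $f(X,k)$ is nonincreasing in $k$, and it vanishes for $k>a(X)$. Put

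$$J(X)=\int_0^\infty f(X,k)\,dk.$$

We first show that $\mu_j(Q)\le f(E,k_j)$. Choose $T\in\mathcal T_j$ with $|T\cap Q|$ minimum, and let $A=T\setminus Q$. For each $B\in\mathcal T_j$, matroid augmentation gives $B'\subseteq B\setminus A$ with $A\cup B'\in\mathcal T_j$. By the choice of $T$ we have $B'\subseteq Q$. Replace each $B$ by $B'$ in the packing of Lemma 2. The result is a packing of value $k_j$ with capacities $a$ in $G/A$, a graph of rank $\mu_j(Q)$. It follows that $\sum_j\Delta_j\mu_j(Q)\le J(E)$.

Since $J(\{e\})\le a_e$, it now suffices to prove, for a set $X$ with children $X_1,\dots,X_l$, that

$$J(X)\le\sum_iJ(X_i)+2(1+\ln2\kappa)\,a(X).\tag{7}$$

Fix $k\le a(X)$, and let $N=G/A$ attain $f(X,k)$. Normalizing its packing gives a random spanning tree $B$ of $N$ with $\Pr[e\in B]\le a_e/k$. Let $x_i$ be the expectation of $|B\cap X_i|$. Then

$$\sum_ix_i=f(X,k),\qquad x_i\le a(X_i)/k.$$

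All spanning trees of $N$ extend to spanning trees of $G$ by one fixed forest in $A$. So the numbers of edges that two of them have in a union of children differ by at most $\kappa$.

Call $i$ *light* if $a(X_i)\le k/2$. Let $B'$ be an independent copy of $B$, and let $Y$ be the union of the light children that $B'$ misses. Since $B'\cap Y=\emptyset$, we have $|B\cap Y|\le\kappa$. Each light child is missed with probability at least $1/2$. Taking expectations gives $\sum_{i\text{ light}}x_i\le2\kappa$.

For any other $i$, contract all edges of $N$ outside $X_i$. The resulting graph still has a packing of value $k$. Its rank is the least number of edges of $X_i$ in a spanning tree of $N$, which is at least $x_i-\kappa$. Thus $x_i\le f(X_i,k)+\kappa$.

Combining these bounds with $x_i\le a(X_i)/k$, we obtain

$$f(X,k)\le\sum_if(X_i,k)+\min\Big\{2\kappa,\frac{a(X)}k\Big\}+\sum_{i:\,k<2a(X_i)}\min\Big\{\kappa,\frac{a(X_i)}k\Big\}.$$

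Over $0<k\le a(X)$, the middle term integrates to $(1+\ln2\kappa)a(X)$. The $i$th term of the last sum integrates to at most $(1+\ln2\kappa)a(X_i)$. This proves (7). ∎

### 6.2. The 3-connected case

Consider two disjoint paths, each of which may be a single node. A *rung* is a path with one end on each of them and no other node on either. The ends of rungs are called *linked*. If one path has $t$ linked nodes, then contracting the other path together with the interiors of the rungs gives an $F_t$ minor. So we have:

(L) In a graph with no $F_t$ minor, two disjoint paths have at most $2t-2$ linked nodes.

For distinct edges $e,e'$, an $(e,e')$*-pair* consists of two disjoint paths, each going from an end of $e$ to an end of $e'$. Its *score* is the number of nodes, other than the ends of $e$, that are ends of rungs avoiding $e$ and $e'$.

The next proof is Tutte's rerouting argument for nonseparating paths [18].

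**Lemma 10.** *Let $R$ be 3-connected with no $F_t$ minor. Suppose that a node set $U$ and its complement both induce nonempty connected subgraphs. Then any two nodes of $U$ are joined inside $U$ by a path with at most $t$ edges.*

*Proof.* Among the paths $Z$ that join them inside $U$, choose one for which the component $B$ of $R-Z$ containing $R-U$ is largest. It suffices to show that every inner node of $Z$ has a neighbor in $B$, since $Z$ then has at most $t-1$ inner nodes.

Suppose that some inner node has no such neighbor. Let $v,v'$ be the nearest nodes on its two sides that are ends of $Z$ or have a neighbor in $B$. As $R-\{v,v'\}$ is connected, it has a path from the open segment between $v$ and $v'$ to $B$. No node of this segment is adjacent to $B$. So the path has a subpath that avoids $B$, has no inner node on $Z$, and joins the open segment to a node of $Z$ beyond $v$ or $v'$.

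Reroute $Z$ along this subpath. The new path avoids $B$, so it lies in $U$. It omits $v$ or $v'$, and the omitted node, being an inner node of $Z$, has a neighbor in $B$. This contradicts the choice of $Z$. ∎

We now repeatedly remove a small tree that touches everything adjacent to the current component, in the spirit of Andreae's pursuit strategy [1]. Contracting the earlier trees onto one path keeps the number of nodes to be touched below $t$.

**Lemma 11.** *Let $R$ be simple and 3-connected with no $F_t$ minor, and let $e=xy$ be an edge. Then $E(R)\setminus\{e\}$ has a hierarchy, of width at most $2t^3$ in $R$, such that for each leaf $\{e'\}$ at depth $h$ there is an $(e,e')$-pair of score at least $\max\{1,h-1\}$.*

*Proof.* **Construction.** We describe one branch. It consists of connected node sets $U_1\supset U_2\supset\cdots$, where $U_{i+1}$ is a component of $U_i-Z_i$ for a tree $Z_i$ in $U_i$. The set of the hierarchy at depth $i-1$ consists of the edges with an end in $U_i$. Its children are the corresponding sets for all components of $U_i-Z_i$, together with its remaining edges as singletons.

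Put $W_i=\{x,y\}\cup Z_1\cup\dots\cup Z_{i-1}$. This set contains all neighbors of $U_i$. We keep a minor $R_i$, obtained from the subgraph induced by $W_i\cup U_i$ by contracting connected subsets of $W_i\setminus\{x,y\}$. In $R_i$ the nodes that come from $W_i$ lie on a path $P_i$, which starts with $x,y$ and ends at a node $z_{i-1}$. Let $N_i$ be the set of nodes of $P_i$ adjacent to $U_i$. We maintain that

$$R-U_i\text{ is connected},\qquad z_{i-1}\in N_i,\qquad|N_i|\ge2.\tag{8}$$

Initially $U_1=V(R)\setminus\{x,y\}$, $P_1=xy$ and $z_0=y$. Note that $|N_i|\le t-1$, since otherwise contracting $U_i$ gives an $F_t$ minor.

Choose a neighbor $u\in U_i$ of $z_{i-1}$, and a neighbor $u_p\in U_i$ of each other node $p\in N_i$. Let $Z_i$ be the union of the paths from $u$ to the nodes $u_p$ in a breadth-first tree of $U_i$ rooted at $u$. By Lemma 10, $Z_i$ has at most $t^2$ nodes.

Given a component $U_{i+1}$ of $U_i-Z_i$, let $z_i$ be a deepest node of $Z_i$ adjacent to it. Let $L_i$ be the path in $Z_i$ from $u$ to $z_i$. Contract every other node of $Z_i$ into its nearest ancestor on $L_i$, delete the other components of $U_i-Z_i$, and append $L_i$ to $P_i$. This defines $R_{i+1}$ and $P_{i+1}$.

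The graph $R-U_{i+1}$ is connected, because $Z_i$ is adjacent to $R-U_i$ and to all components of $U_i-Z_i$. The set $U_{i+1}$ has a neighbor in $R$ other than $z_i$. This neighbor is not a descendant of $z_i$, so it is not contracted into $z_i$. Hence (8) is preserved. In $R_{i+1}$ we also have:

1. $N_{i+1}\subseteq N_i\cup L_i$.
2. Every node of $N_i$ has a neighbor on $L_i$.
3. The node $z_i$ has a neighbor $q_i\in N_i\setminus\{z_{i-1}\}$, because some $u_p$ is $z_i$ or a descendant of it.

**Two paths with many linked nodes.** We claim that for $i\ge0$ and $p\in N_{i+1}\setminus\{z_i\}$, the subgraph of $R_{i+1}$ induced by the nodes of $P_{i+1}$ has disjoint paths from $\{x,y\}$ to $\{p,z_i\}$ with at least $i$ nodes, other than $x$ and $y$, that are linked in this subgraph. This is trivial for $i=0$. For $i\ge1$, property 1 leaves two cases.

- Suppose $p\in N_i\setminus\{z_{i-1}\}$. Take the paths to $\{p,z_{i-1}\}$ given by induction, and extend the one ending at $z_{i-1}$ along all of $L_i$. By property 2, some node of $L_i$ is linked.
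- Suppose $p=z_{i-1}$ or $p\in L_i$. Take the paths to $\{q_i,z_{i-1}\}$ given by induction. Extend one by the edge $q_iz_i$, and the other along $P_{i+1}$ up to $p$. The part of $P_{i+1}$ from $p$ to $z_i$ is a rung, so $z_i$ is linked.

In both cases the old rungs avoid $L_i$ and remain rungs. This proves the claim.

**Reaching a leaf.** Let $\{e'\}$ be a leaf at depth $h$, so that $e'$ has an end in $U_h$. In $R_h$ there are two disjoint paths from the ends of $e'$ to $N_h$, with all their other nodes in $U_h$, one of which ends at $z_{h-1}$. If $e'$ has an end in $N_h$, this follows from (8) and the connectivity of $U_h$.

Suppose that both ends are in $U_h$. No node of $U_h$ separates them from $N_h$, since $R$ is 2-connected. No node of $N_h$ does, by (8). So Menger's theorem gives two disjoint paths. If neither ends at $z_{h-1}$, walk from $z_{h-1}$ through $U_h$ until one of them is first met, and redirect that one.

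Join these paths to those of the claim for $i=h-1$. This gives an $(e,e')$-pair of score at least $h-1$ in $R_h$. Now undo the contractions, routing the paths and rungs through the contracted sets. Each linked node gives a linked node in its own set, so we obtain such a pair in $R$.

The score is also at least one. As $R$ is simple, one of the paths has an edge; say it is the path $P$ starting at $x$. The graph $R-x-e'$ is connected. In it, a shortest path from $P-x$ to the other path is a suitable rung.

**Width.** By (L), every leaf has depth $h\le2t-1$. A union of children of the set for $U_i$ meets the other edges of $R$ only in nodes of $W_i\cup Z_i$. There are at most $2+(2t-1)t^2\le2t^3$ such nodes. ∎

### 6.3. Combining the parts

We use Tutte's decomposition [19, 7]. A block with at least three edges is obtained by 2-sums from a tree of *parts*, in which adjacent parts share one virtual edge. Each part is a cycle with at least three edges, a bond of at least three parallel edges, or a simple 3-connected graph. No two cycles and no two bonds are adjacent. The 2-sum of the parts in any subtree is a minor of the block.

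**Lemma 12.** *If a connected graph has no $F_t$ minor, then its edge set has a hierarchy of depth at most $8t$ and width at most $2t^3$.*

*Proof.* First split $E$ into blocks; unions of blocks have width zero. A block with at most two edges is split into singletons. In any other block, split off one edge $e_0$ and root the tree of parts at the part containing it.

Each part $R$ then has a parent edge $e$, which is $e_0$ for the root. Each edge $g$ of $R$ stands for a set $X_g$ of edges of the block: either $g$ itself, or all real edges beyond the virtual edge $g$. This set is connected and meets the rest of the block only in the ends of $g$. So for $I\subseteq E(R)$,

$$\operatorname{rk}\Big(\bigcup_{g\in I}X_g\Big)=\operatorname{rk}_R(I)+\sum_{g\in I}\big(\operatorname{rk}(X_g)-1\big).$$

Hence the width of this union equals the width of $I$ in $R$.

If $R$ is a cycle or a bond, split $\bigcup_{g\ne e}X_g$ into the sets $X_g$ in one level; the width is at most one. Otherwise split it according to Lemma 11. Then continue inside each $X_g$. It remains to bound the depth.

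Consider a path $R_1,\dots,R_l$ of parts starting at the root. Let $e_i$ be the virtual edge shared by $R_i$ and $R_{i+1}$, and let $e_l\ne e_0$ be a real edge of $R_l$. Let $h_i$ be the number of levels used in $R_i$ to isolate $e_i$. The leaf $\{e_l\}$ has depth at most $2+\sum_ih_i$.

In each $R_i$ take an $(e_{i-1},e_i)$-pair, using Lemma 11 if $R_i$ is 3-connected. These pairs join into two disjoint paths in the 2-sum of $R_1,\dots,R_l$. Rungs in $R_i$ that avoid $e_{i-1}$ and $e_i$ remain rungs.

Call a node of $R_i$ *new* if it is not an end of $e_{i-1}$. A node is new in at most one part. A 3-connected part $R_i$ has at least $\max\{1,h_i-1\}$ new linked nodes, and the other parts have $h_i=1$. So (L) gives $\sum_i(h_i-1)\le2t-2$.

If a cycle $R_i$ is followed by a bond, then a third edge of the bond links both ends of $e_i$, and one of them is new in $R_i$. Any three consecutive parts include either a 3-connected part or a cycle followed by a bond. So (L) also gives $\lfloor l/3\rfloor\le2t-2$, that is, $l\le6t-4$. The depth is at most $2+(2t-2)+(6t-4)<8t$. ∎

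Applying Lemmas 12, 9, 4 and 3 to the graph $\tilde G$ of Section 2.2, and adding the lower bounds of Lemma 8, we arrive at the following.

**Theorem 3.** *Let $t\ge2$. Every connected graph $G$ with no $F_t$ minor satisfies*

$$\rho(G)\le1+16t\big(1+\ln(4t^3)\big),$$

*and the supremum of $\rho(G)$ over these graphs is at least $\lfloor t/2\rfloor$. On a class of connected graphs, $\rho$ is bounded if and only if some fan is a minor of no graph in the class.*

We do not know whether the logarithmic factor is needed.

## 7. An integer version

Suppose that $G$ has $K$ edge-disjoint spanning trees. For $k\le K$, let $\mathrm{OPT}_k$ be the least total weight, under $w^0$, of $k$ edge-disjoint spanning trees. Call a sequence of spanning trees $T_1,\dots,T_K$ *light* if

$$\sum_{i\le k}w^0(T_i)\le\mathrm{OPT}_k\qquad\text{for all }k\le K.$$

**Theorem 4.** *There is a light sequence that uses each edge at most $\lceil H_{n-1}\rceil+1$ times. For every $n\ge2$ there are a weighted multigraph with $n$ nodes and a value of $K$ for which every light sequence uses some edge at least $\lceil H_{n-1}\rceil$ times.*

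*Proof.* Take linear costs with $d\equiv1$. Weak duality gives $C(\lambda)\ge k\lambda-\mathrm{OPT}_k$ for all $\lambda$. In particular $k_s\ge K$.

For $0\le x<k_s$, let $j(x)$ be the index with $k_{j(x)-1}\le x<k_{j(x)}$. Then (3) reads $C(\lambda)=\int_0^{k_s}(\lambda-\lambda_{j(x)})^+dx$. Choosing $\lambda=\max_{x<k}\lambda_{j(x)}$ gives

$$\mathrm{OPT}_k\ge k\lambda-C(\lambda)=\int_0^k\lambda_{j(x)}\,dx\ge\sum_{i=0}^{k-1}\lambda_{j(i)}.$$

So by Lemma 2, any choice $T_{i+1}\in\mathcal T_{j(i)}$, $0\le i<K$, is light. By (5),

$$\sum_{i=0}^{K-1}\mu_{j(i)}(Q)\le|Q|+\sum_{i\ge1}\min\{n-1,\lfloor|Q|/i\rfloor\}=|Q|+\sum_{q=1}^{n-1}\lfloor|Q|/q\rfloor\le(1+H_{n-1})|Q|.$$

The first statement now follows from (U).

For the second, take the instance that Lemma 6 builds in the proof of Theorem 2, with $s$, $k_i$ and $r_i$ as defined there. Scale it so that the capacities and all $s$ packings are integral. Replace each edge by as many parallel copies as its capacity. Let $K=k_s$ and $M>(n-1)K$.

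Then $\mathrm{OPT}_{k_i}<M^i$. So the first $k_i$ trees of a light sequence use only copies of edges in $Q\cup A_i$. With $k_0=0$, the $d(Q)$ copies of edges in $Q$ are used at least

$$\sum_i(k_i-k_{i-1})r_i=H_{n-1}\,d(Q)$$

times in total. One of them is therefore used at least $\lceil H_{n-1}\rceil$ times. ∎
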